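# Cycles of Period Four in the Spectral Choice Line Search, with a Lower Bound for the Spectral Block Active Set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Spectral Block Active Set algorithm for the symmetric eigenvalue complementarity problem (EiCP) follows a Barzilai–Borwein step by an exact line search on $[0,1]$. We determine the asymptotic behavior of this combination in arbitrary dimension, in two settings. The first is the minimization of a strictly convex quadratic. The second is an EiCP with $B=I$ and sufficiently wide safeguards whose iterates tend to the barycenter of the simplex, this point being an eigenvector for the simple largest eigenvalue. Whenever at least two spectral components of the error are never annihilated, the step sizes converge to a cycle of period four. For quadratics with at least two distinct eigenvalues, this covers almost every starting point, provided the initial parameter is not a reciprocal eigenvalue. Convergence is then never superlinear. If the surviving eigenvalues fill their range finely and have condition number $\kappa$, the convergence factor is at least $1-(8+o(1))/(\kappa-1)$, which is the order of steepest descent.

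*Keywords:* Complementarity Problems, Barzilai–Borwein Method, Exact Line Search, Lower Bounds

*2010 MSC:* 90C33, 65K05, 65F15, 90C20

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. The symmetric eigenvalue complementarity problem (EiCP) asks for $\lambda\in\mathbb R$ and $x\in\Delta:=\{x\ge0\mid e^\top x=1\}$ with
$$(\lambda B-A)x\ge0,\qquad x^\top(\lambda B-A)x=0,$$
where $e=(1,\dots,1)^\top$. Its solutions are the stationary points on $\Delta$ of $f(x):=-x^\top Ax/x^\top Bx$.

Brás, Fischer, Júdice, Schönefeld and Seifert [4] compute such a point by the Spectral Block Active Set (Spectral BAS) algorithm. As in [9], the gradient is scaled by the spectral parameter of Barzilai and Borwein (BB) [2], and $f$ is then minimized exactly on the resulting segment. The same combination is used for quadratic programs in [15] and in the monotone method of [6]. It is proved in [4] that all accumulation points are stationary, and it is observed there that high accuracy can be hard to reach. One may ask whether a better analysis could show that the algorithm inherits the speed of the BB method.

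The two ingredients have very different theories on quadratics. For steepest descent with exact line search, Akaike [1] proved that the step sizes tend to a cycle of period two; see also [7, 12]. Slow convergence is therefore typical of that method. The BB method without line search converges $R$-linearly [13, 5], and superlinearly for almost every start in dimension two [2]. Known lower bounds for it concern particular orbits. Li and Sun [11] exhibit one with factor $(\kappa-1)/(\kappa+1)$, and Yang and Yuan [16] determine the sharp worst-case asymptotic rate. Li, Jiang and Hong [10] use a computer-certified cycle of period seven to exclude superlinear convergence on an open set of problems and starting points. We know of no result like Akaike's, valid for arbitrary spectra and starting points, for a method with BB steps.

In this paper, we prove such a result for the BB step with exact line search on $[0,1]$. It covers strictly convex quadratics and a class of EiCPs with $B=I$, whose iterates tend to $e/n$, specified in Section 2. Whenever at least two eigenvalues stay present in the error, the reciprocal step sizes converge to a cycle
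$$\theta,\ \theta,\ \theta',\ \theta''.$$
The method is thus asymptotically no faster than the best fixed cycle of four gradient steps. If the eigenvalues that stay present are well spread, it needs a number of iterations per digit of order $\kappa$, whereas the Chebyshev iteration needs order $\sqrt\kappa$. For a family of cycle graphs, we show that Spectral BAS obeys this lower bound from every rational start and from almost every start, unless it lands exactly on the solution.

Section 2 reduces both settings to one recursion. Section 3 contains the main estimate, a barrier that long steps cannot cross. Convergence to a cycle is proved in Section 4. The lower bounds and examples follow in Section 5, and Section 6 contains conclusions.

*Notation.* The norm is Euclidean, and $s_+:=\max\{s,0\}$. Sums without a range run over the finite set $T$ introduced in Section 2.

## 2. Properties of the line search

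We first recall Spectral BAS [4], run with tolerance zero. Its parameters are $\beta>0$, $\eta_{\min}\in(0,1)$, $\eta_{\max}=1/\eta_{\min}$ and $\eta_0\in[1,\eta_{\max}]$. At $x^k\in\Delta$ it sets
$$d_i^k:=\begin{cases}-x_i^k,&\text{if }x_i^k\le\beta\nabla_if(x^k),\\ (x_i^k-\eta_k\nabla_if(x^k))_+-x_i^k,&\text{otherwise,}\end{cases}$$
and stops if $d^k=0$. Otherwise, $\delta_k$ minimizes $f(x^k+\delta d^k)$ over $\delta\in[0,1]$, and $x^{k+1}$ is the multiple of $x^k+\delta_kd^k$ in $\Delta$. With $s:=x^{k+1}-x^k$, the parameter $\eta_{k+1}$ is the projection onto $[\eta_{\min},\eta_{\max}]$ of
$$\frac{s^\top s}{s^\top(\nabla f(x^{k+1})-\nabla f(x^k))},$$
or $\eta_{\max}$ if the denominator is not positive.

We consider infinite sequences of iterates in two settings.

**(Q)** The matrix $H$ is symmetric positive definite. The same step size rule, with any $\eta_0>0$, is applied to $\frac12y^\top Hy$ without constraints, normalization or safeguards. The iterates are denoted by $y^k$.

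**(E)** We have $B=I$ and $Ae=\lambda^*e$, where $\lambda^*$ is the largest eigenvalue of $A$ and is simple. The restriction $H$ of $\lambda^*I-A$ to $e^\perp$ satisfies
$$\eta_{\min}<\frac1{2n\lambda_{\max}(H)},\qquad \frac1{2n\lambda_{\min}(H)}<\eta_{\max}.$$
The iterates of Spectral BAS converge to $e/n$, and $y^k:=\sqrt n\,(x^k-e/n)$.

Every positive spectrum of $H$ can occur in (E). The convergence assumption holds automatically if $A$ is the adjacency matrix of a connected regular graph. Indeed, irreducibility forces a solution of the EiCP to be positive, so $e/n$ is the only solution, and all accumulation points are solutions by [4, Theorem 2].

In both settings, let
$$g^k:=Hy^k,\qquad E_k:=(y^k)^\top Hy^k,\qquad \mu_k:=\frac{(g^k)^\top Hg^k}{\|g^k\|^2}.$$

**Lemma 1.** *For all large $k$, we have $y^{k+1}=(I-H/\theta_k)y^k$, where $\theta_k\ge\mu_k$ and*
$$\theta_k=\max\{\mu_k+O(E_k),\ \mu_{k-1}+O(E_{k-1})\}.\tag{1}$$
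*In setting (Q), this holds for all $k\ge1$ without the error terms.*

**Proof:** In (Q), the spectral parameter is $1/\mu_{k-1}$ and the unrestricted exact step is $1/\mu_k$. The method takes the smaller one.

In (E), extend $H$ by $He=0$ and put $\phi(y):=y^\top Hy/(1+\|y\|^2)$. Then $f(x^k)=\phi(y^k)-\lambda^*$. For large $k$, the point $x^k$ is near $e/n$ and its gradient is near zero. Hence
$$d^k=-\eta_k\nabla f(x^k)=-\frac{2\eta_k}{\|x^k\|^2}\,(H-\phi(y^k)I)x^k.$$
After normalization, the point $x^k+\delta d^k$ corresponds to $y(\alpha):=(I-\alpha H)y^k$, where
$$\frac1\alpha=\phi(y^k)+\frac{\|x^k\|^2}{2\delta\eta_k}.$$
So the line search minimizes $\psi(\alpha):=\phi(y(\alpha))$ on an interval $[0,\bar\alpha_k]$ with $\bar\alpha_k\le2n\eta_{\max}$. The derivative $\psi'(\alpha)$ is a positive multiple of
$$-(g^k)^\top(H-\psi(\alpha)I)y(\alpha)=\|g^k\|^2\big(\alpha\mu_k-1+O(E_k)\big).\tag{2}$$
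Therefore the minimizer is $1/\theta_k=\min\{\bar\alpha_k,\,1/\mu_k+O(E_k)\}$.

The difference $x^{k+1}-x^k$ is parallel to $g^k$, and $\nabla^2\phi(y)=2H+O(\|y\|^2)$. Thus the spectral quotient equals $1/(2n(\mu_k+O(E_k)))$, and the safeguards are eventually inactive. This gives $1/\bar\alpha_{k+1}=\mu_k+O(E_k)$ and proves (1).

Finally, $\psi'\le0$ at the minimizer. In an orthonormal eigenbasis of $H$ with eigenvalues $\tilde\lambda_i$, the left side of (2) turns this into
$$\sum_i(g_i^k)^2\,(1-\psi/\tilde\lambda_i)\,(\theta_k-\tilde\lambda_i)\ge0.$$
The factors $1-\psi/\tilde\lambda_i$ are positive and increase with $\tilde\lambda_i$. Hence $\theta_k\ge\mu_k$. □

We call an eigenvalue of $H$ *persistent* if $y^k$ has a nonzero component in its eigenspace for all large $k$. By Lemma 1, all other components are eventually zero. Let $\lambda_1<\dots<\lambda_r$ be the persistent eigenvalues, and suppose that $r\ge2$.

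Following Akaike [1], we pass to the relative weights of the gradient components. Let $v_k$ be the norm of the component of $g^k$ for $\lambda_1$. For $t=\lambda_i-\lambda_1$ with $i\ge2$, let $w_k(t)$ be the squared norm of the component for $\lambda_i$, divided by $v_k^2$. Put $b_k:=\theta_k-\lambda_1$. These quantities obey the following recursion.

**Definition.** Let $T\subset(0,\infty)$ be finite and nonempty, with $a:=\min T$ and $L:=\max T$. Let $\varepsilon_k\ge0$ be nonincreasing. An *orbit with errors $\varepsilon_k$* consists of functions $w_k:T\to[0,\infty)$ and numbers $b_k>0$ such that
$$w_{k+1}=\ell_k^2w_k,\qquad \ell_k(t):=1-t/b_k,\tag{3}$$
$$b_k=\max\{m_k+\xi_k,\ m_{k-1}+\xi'_{k-1}\},\qquad|\xi_k|,|\xi'_k|\le\varepsilon_k,\tag{4}$$
where
$$N_k:=1+\sum w_k(t),\qquad m_k:=\frac1{N_k}\sum t\,w_k(t).$$
The orbit is *exact* if all errors are zero.

**Lemma 2.** *In both settings, if $r\ge2$, then $(w_k,b_k)$ is eventually an orbit. For some $q<1$, it satisfies*
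$$w_k>0\text{ on }T,\qquad 0<\varepsilon_{k+1}\le q\varepsilon_k,\qquad \varepsilon_kN_k\to0.\tag{5}$$

**Proof:** We have $m_k=\mu_k-\lambda_1$ and $b_k\ge m_k>0$. Lemma 1 gives (3) and (4), with $\varepsilon_k$ a constant multiple of $E_k$.

Write $\alpha=1/\theta_k$ and $h=\|g^k\|^2/E_k\ge\lambda_1$. Since $E_{k+1}/E_k=1-2\alpha h+\alpha^2h\mu_k$,
$$(1-\alpha\lambda_1)-E_{k+1}/E_k=\alpha(h-\lambda_1)+\alpha^2h(\theta_k-\mu_k).$$
Expansion in eigenvectors gives $\mu_k-\lambda_1\le(\lambda_r/\lambda_1)(h-\lambda_1)$. Moreover, $\mu_k\le\theta_k\le2\lambda_r$ for large $k$. So the right side is at least $\frac{\lambda_1}{2\lambda_r}(1-\alpha\lambda_1)$, that is,
$$E_{k+1}\le q(1-\lambda_1/\theta_k)E_k,\qquad q:=1-\frac{\lambda_1}{2\lambda_r}.$$
On the other hand, $v_{k+1}=(1-\lambda_1/\theta_k)v_k$. Hence $E_k/v_k\to0$, and $E_kN_k=O(E_k^2/v_k^2)\to0$. □

## 3. A barrier for the step sizes

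We call $k$ a *Cauchy index* of an orbit if $b_k\le m_k+\varepsilon_k$. Three facts follow from (4).

- **(F1)** Both $b_k$ and $b_{k+1}$ are at least $m_k-\varepsilon_k$.
- **(F2)** If $k$ is a Cauchy index, then $|b_k-m_k|\le\varepsilon_k$. Otherwise, $|b_k-m_{k-1}|\le\varepsilon_{k-1}$.
- **(F3)** If $p$ is a Cauchy index and $p+1,\dots,j$ are not, then $|b_{p+1}-b_p|\le2\varepsilon_p$ and $b_{p+1}>\dots>b_j$.

The definitions also give $a(N_k-1)\le N_km_k$ and, for every $z>0$,
$$\sum(t/z-1)\,w_k(t)=1+N_k(m_k-z)/z.\tag{6}$$

For $0<z<a$, define
$$F_k(z):=\sum\frac{z}{t-z}\,w_k(t).$$
The equation $F_k(z)=1$ is the classical secular equation [8] for the Rayleigh quotient restricted to the orthogonal complement of the gradient. Clearly,
$$F_k(z')\le(z'/z)F_k(z)\ \text{ for }0<z'\le z,\qquad N_k\le L/z\ \text{ if }F_k(z)\le1.\tag{7}$$
From $(b-t)^2-(b-z)^2=(z-t)(2b-t-z)$ we obtain
$$1-F_{k+1}(z)=\Big(1-\frac z{b_k}\Big)^2\big(1-F_k(z)\big)+\frac{zN_k}{b_k^2}\,(2b_k-m_k-z).\tag{8}$$

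In an exact orbit, the inequality $F_k(z)\le1$ is therefore preserved as long as $b_k\ge z$. We shall prove a converse: this inequality keeps $m_k$ above $z$ at every odd distance from the last Cauchy index. By (F1), that controls all $b_k$. Since Cauchy indices can be far apart, we need the following pointwise inequalities.

**Lemma 3.** *Let $k\ge3$ be odd, $b_1\ge\dots\ge b_{k-1}>0$, $J:=\{1,3,\dots,k-2\}$ and $\Pi_j:=(\ell_1\cdots\ell_{j-1})^2$, with $\Pi_1=1$. There are numbers $c_j\ge0$ and functions $Q_j$ for $j\in J$, and a function $\sigma$ with values in $(0,1]$, such that the following hold on $(0,\infty)$:*

*(i) $\sum_{j\in J}c_jQ_j\le\sigma\,|\ell_2\cdots\ell_{k-1}|$;*

*(ii) $-\Pi_j\ell_{j+1}\le Q_j+(1-\sigma^2)\Pi_k$ for all $j\in J$;*

*(iii) $c_{k-2}=1$, and $c_{k-4}>0$ if $k\ge5$ and $b_{k-3}>b_{k-2}$;*

*(iv) $\sigma(t)=1$ if $k=3$ or $t\le2b_{k-3}$.*

**Proof:** Put $h_j:=|\ell_j|$, $\hat h_j:=\min\{1,h_j\}$ and
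$$Q_j:=-(\hat h_1\cdots\hat h_{j-1})^2\,\ell_{j+1}.$$
Note that $h_j(t)>1$ if and only if $t>2b_j$, and that $\max\{1,h_j\}$ is nondecreasing in $j$.

Start with $c_{k-2}:=1$, $D_{k-2}:=-\ell_{k-1}$, $R_{k-2}:=(-\ell_{k-1})_+$ and $S_{k-2}:=h_{k-1}$. For $j=k-4,k-6,\dots,1$, let $\omega_j:=1-b_{j+2}/b_{j+1}\in[0,1)$, so that
$$\ell_{j+1}=(1-\omega_j)\ell_{j+2}+\omega_j.\tag{9}$$
Define
$$c_j:=\omega_jR_{j+2}(b_{j+1}),\qquad D_j:=\hat h_j^2\hat h_{j+1}^2D_{j+2}-c_j\ell_{j+1},\qquad S_j:=\gamma_jh_{j+1}h_{j+2}S_{j+2},$$
$$R_j:=\begin{cases}(\hat h_{j+1}^2+\omega_jh_{j+1})R_{j+2},&t>b_{j+1},\\0,&t\le b_{j+1},\end{cases}\qquad
\gamma_j:=\begin{cases}\dfrac{1+\omega_jh_{j+1}}{h_{j+1}h_{j+2}},&h_{j+1}>1,\\1,&h_{j+1}\le1.\end{cases}$$
Let $\sigma$ be the product of the $\gamma_j$. Each $R_j$ is nonnegative and nondecreasing, and $D_1=\sum_{j\in J}c_jQ_j$. Assertions (iii) and (iv) are immediate.

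(i) We show by downward induction that
$$D_j\le R_j\le S_j\ \text{ for }t>b_{j+1},\qquad D_j\le h_jS_j\ \text{ for }t\le b_{j+1}.$$
This is clear for $j=k-2$. For smaller $j$ there are three ranges of $t$.

If $t>b_{j+1}$, then $c_j\le\omega_jR_{j+2}(t)$, which gives $D_j\le R_j$. By (9), $h_{j+1}+\omega_j\le h_{j+2}$. This yields $R_j\le S_j$ when $h_{j+1}\le1$. When $h_{j+1}>1$, the same inequality follows from the definition of $\gamma_j$.

If $b_{j+3}<t\le b_{j+1}$, then $h_j,h_{j+1}\le1$ and $c_j\ge\omega_jR_{j+2}(t)$. By (9), $h_{j+1}-\omega_j\le h_{j+2}$. Hence
$$D_j\le h_j^2h_{j+1}(h_{j+1}-\omega_j)R_{j+2}\le h_jS_j.$$

If $t\le b_{j+3}$, then $D_j\le h_j^2h_{j+1}^2h_{j+2}S_{j+2}\le h_jS_j$.

Since $h_1\le1$ for $t\le b_2$, we obtain $D_1\le S_1$ everywhere. This is (i).

(ii) If $h:=h_{j+1}>1$, then (9) gives
$$\gamma_j=\frac{(1-\omega_j)(1+\omega_jh)}{h(h+\omega_j)}.$$
We have $1+\omega_jh\le h+\omega_j$ and $h(1-\omega_j)(1+\omega_jh)\le h+\omega_jh(h-1)$. Therefore
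$$\gamma_j\le1/h,\qquad\text{and}\qquad\gamma_j\le1/h^2\ \text{ if }h\le3/2.\tag{10}$$
In particular, $\sigma\le1$.

If $j=1$ or $h_{j-1}\le1$, then $Q_j=-\Pi_j\ell_{j+1}$, and (ii) holds. Otherwise, $1<h_{j-1}\le\dots\le h_{k-1}$. With $X:=h_{k-3}$ and $M:=\prod_{l=1}^{k-3}\max\{1,h_l\}$, we get
$$-\Pi_j\ell_{j+1}-Q_j\le(1-M^{-2})\,\Pi_jh_{j+1}\le(1-M^{-2})X^{-3}\,\Pi_k.$$
If $X\ge3/2$, then $\sigma\le1/X$ by (10), and $X^{-3}\le1-X^{-2}\le1-\sigma^2$. If $X<3/2$, then (10) gives
$$\sigma\le\prod_{l=2,4,\dots,k-3}\max\{1,h_l\}^{-2}\le1/M.$$
In both cases (ii) follows. □

**Lemma 4.** *There are constants $C_1,\bar\zeta>0$, depending only on $T$, with the following property. Let $0$ be a Cauchy index of an orbit. Let $k\ge1$ be odd, and suppose that none of $1,\dots,k-1$ is a Cauchy index. Let $0<z\le2a/3$ and $\zeta_j:=\sqrt{\varepsilon_j/z}$, with $\zeta_0\le\bar\zeta$. Assume that*
$$b_j\ge z\ \text{ and }\ F_j(z)\le1\quad\text{for }0\le j<k,\qquad m_k\le z+\varepsilon_k.$$

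*(i) There is an index $0\le i<k$ with $F_i(z)\ge1-C_1\zeta_i$.*

*(ii) If the orbit is exact, then $k\in\{1,3\}$, and every $t$ with $w_0(t)>0$ satisfies*
$$t>b_{k-1}\qquad\text{and}\qquad\ell_0(t)\cdots\ell_{k-1}(t)\,(1-t/z)=1.$$
*For $k=1$, this means $t=b_0+z$.*

**Proof:** All implied constants depend only on $T$. Put $u_j:=\sqrt{w_j}$ and $\nu(t):=t/z-1$.

For small $\bar\zeta$ we have $m_k\le3a/4$, and hence $N_k\le4$. By (6), $\sum\nu w_k\le1+4\zeta_k^2$. Let $\tau:T\to[0,1]$ equal $1$ wherever $\nu<2$. The inequality $2\tau u_iu_k\le w_i/\nu+\tau^2\nu w_k$ gives
$$\sum\big(\tau u_iu_k+(1-\tau^2)w_k\big)\le\tfrac12F_i(z)+\tfrac12\sum\nu w_k\le\tfrac12\big(1+F_i(z)\big)+2\zeta_k^2.\tag{11}$$
To prove (i), it suffices to bound the left side from below by $1-O(\zeta_i)$ for suitable $i$ and $\tau$.

Suppose that $j<k$, $b\ge z$ and $|b-m_j|\le\varepsilon_j$. Then $m_j\le2b$, and (7) gives
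$$N_j/b\le1/b+N_jm_j/(ab)=O(1/z).$$
Thus (6) and (F2) imply
$$-\sum w_0\ell_0\ge1-O(\zeta_0^2),\qquad-\sum w_j\ell_{j+1}\ge1-O(\zeta_j^2)\quad(j=1,3,\dots,k-2).\tag{12}$$

*Case 1: $k=1$.* Take $i=0$ and $\tau=1$, and use $u_0u_1\ge-w_0\ell_0$.

*Case 2: $k\ge5$ and $b_{k-3}\le a$.* By (F3), $|\ell_{k-3}|\le|\ell_{k-2}|$ on $T$. Hence $u_{k-3}u_k\ge w_{k-2}|\ell_{k-1}|$. Take $i=k-3$ and $\tau=1$.

*Case 3: $k=3$, or $k\ge5$ and $b_{k-3}>a$.* We apply Lemma 3, which (F3) permits, and write $\zeta=\zeta_0$. Call $t\in T$ *far* if $k\ge5$ and $t>2b_{k-3}$. Far points have $\nu(t)\ge2$.

Let $Y:=\{t\in T\mid|t-b_1|\le\zeta z\}$. Define $\tau:=\sigma$ outside $Y$. On $Y$, let $\tau$ be $0$ at far points and $1$ elsewhere. This $\tau$ is admissible in (11), and
$$\Lambda:=\sum(1-\tau^2)w_k\le\tfrac12\sum\nu w_k\le\tfrac12+2\zeta^2.$$
Since $|b_0-b_1|\le2\zeta^2z$, we have $|\ell_0|\le(1+O(\zeta))|\ell_1|$ outside $Y$.

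For $t\in Y$, we have $b_0\ge a/2$ and $|\ell_0(t)|=O(\zeta z)$, so that $w_1(t)=O(\zeta^2z)$. Let $j\in J$. If $j=1$ or $|\ell_{j-1}(t)|\le1$, then $w_j(t)\le w_1(t)$, and so $w_j|\ell_{j+1}|=O(\zeta^2)$ at $t$. Otherwise, $t$ is far and $w_j|\ell_{j+1}|\le w_k$ at $t$.

Combining these bounds on $Y$ with Lemma 3(ii) and (12), we obtain
$$\sum_{T\setminus Y}w_1Q_j\ge1-\Lambda-O(\zeta^2)>0\qquad(j\in J).$$
Multiply by $c_j$, add, and use Lemma 3(i). This gives
$$\Big(\sum_{j\in J}c_j\Big)\big(1-\Lambda-O(\zeta^2)\big)\le\sum_{T\setminus Y}\sigma w_1|\ell_2\cdots\ell_{k-1}|\le(1+O(\zeta))\sum\tau u_0u_k.\tag{13}$$
The last sum is bounded by (11), and $\sum_{j\in J}c_j\ge1$. Thus $\sum\tau u_0u_k+\Lambda\ge1-O(\zeta)$. This completes the proof of (i).

For (ii), all error terms vanish. The left side of (11) is at least $1$ and the right side is at most $1$, so equality holds throughout.

In Case 2, this requires $F_{k-3}(z)=1$. But $b_{k-4}>m_{k-4}$ and $b_{k-4}\ge z$, so (8) gives $F_{k-3}(z)<1$. In Case 3 with $k\ge5$, we have $c_{k-4}>0$ by (F3). Then (13) makes the left side of (11) exceed $1$. Hence $k\in\{1,3\}$.

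For these two values, the chain of inequalities is
$$1=-\sum w_{(k-1)/2}\,\ell_{k-1}\le\sum u_0u_k\le\tfrac12\sum(w_0/\nu+\nu w_k)\le1,$$
where $b_1=b_0$ if $k=3$. Equality gives $u_0=\nu u_k$ on $T$, and $\ell_{k-1}<0$ on the support of $w_0$. These are the assertions of (ii). □

**Proposition 1.** *There is a constant $C$, depending only on $T$, with the following property. Let $p$ be a Cauchy index of an orbit with positive errors, and let $0<z\le2a/3$. Suppose that*
$$b_p\ge z,\qquad F_p(z)\le1,\qquad s:=C\sum_{k\ge p}\sqrt{\varepsilon_k/z}\le\tfrac12.$$
*Then $b_k\ge(1-s)z$ and $F_k((1-s)z)\le1$ for all $k\ge p$.*

**Proof:** Put $\zeta_k:=\sqrt{\varepsilon_k/z}$ and
$$z_k:=z\Big(1-C\sum_{j=p}^{k-1}\zeta_j\Big)\ge z/2.$$
Choose $C>\sqrt2\,C_1$ so large that $\zeta_k\le1/(2C)$ implies $\sqrt2\,\zeta_k\le\bar\zeta$ and $z_k-z_{k+1}\ge\varepsilon_k$. We prove by induction that $b_k\ge z_k$ and $F_k(z_k)\le1$.

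Suppose that this holds for the indices $p,\dots,k-1$. Then $b_{k-1}\ge z_k+\varepsilon_{k-1}$, so $2b_{k-1}-m_{k-1}-z_k\ge0$ by (F1). Now (7) and (8) yield $F_k(z_k)\le1$.

Let $p'$ be the last Cauchy index before $k$. If $k-p'$ is odd, we claim that $m_k>z_k+\varepsilon_k$. Otherwise, Lemma 4(i) at the level $z_k$ provides an index $p'\le i<k$ with
$$F_i(z_k)\ge1-\sqrt2\,C_1\zeta_i.$$
This contradicts $F_i(z_k)\le z_k/z_i\le1-C\zeta_i$.

If $k-p'$ is even, the same claim has already been proved for $k-1$. In either case, (F1) gives $b_k\ge z_k$. □

## 4. Global convergence to a cycle

We first show that every orbit satisfying (5) is eventually protected by a barrier.

**Lemma 5.** *If an orbit satisfies (5), then $\liminf b_k>0$ and $N_k$ is bounded.*

**Proof:** Suppose that $b_k\to0$. Then (3) gives $w_k(t)\to\infty$ for all $t\in T$, so $\liminf m_k\ge a$. This contradicts (F1). Hence $b_k$ does not tend to zero.

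Suppose first that there are only finitely many Cauchy indices. Then $b_k$ eventually decreases to some $z>0$, and $m_k\to z$. If $z<L/2$, then $w_k(L)$ eventually dominates $1$ and all other weights, so $m_k\to L$. If $z>L/2$, all weights tend to zero, so $m_k\to0$. Therefore $z=L/2$. All weights other than $w_k(L)$ then tend to zero, and $m_k\to L/2$ forces $w_k(L)\to1$.

Now suppose that there are infinitely many Cauchy indices. By (F3), $b_p$ stays away from zero along a sequence of them. Along this sequence, put $z:=\min\{b_p,\,a/(2N_p)\}$. Then $F_p(z)\le1$, and (5) gives
$$\sum_{k\ge p}\sqrt{\varepsilon_k/z}=O\big(\sqrt{\varepsilon_p/z}\,\big)\to0.$$
For one sufficiently large $p$, Proposition 1 and (7) prove the assertion. □

For $b\ge c\ge z>0$, let
$$P(t):=(1-t/b)^2(1-t/c)(1-t/z).$$

**Theorem 1.** *If an orbit satisfies (5), then there are numbers $L>b\ge c\ge z>0$ and an integer $k_0$ such that*
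$$\lim_{i\to\infty}\big(b_{k_0+4i},\,b_{k_0+4i+1},\,b_{k_0+4i+2},\,b_{k_0+4i+3}\big)=(b,b,c,z).$$
*Moreover, $|P|\le1$ on $T$ and $P(L)=1$.*

**Proof:** Let $z:=\liminf b_k$, which is positive by Lemma 5. We divide the proof into five steps.

*Step 1: Removal of small eigenvalues.* We have $\limsup b_k\le L$. For $t<2z$, it follows that $\limsup|\ell_k(t)|<1$, so $w_k(t)$ decays geometrically. This cannot happen for all $t\in T$, since then $b_k\to0$.

Delete the points $t<2z$ from $T$. This changes $m_k$ by a geometrically decaying amount. We obtain an orbit with the same $b_k$ and with larger, positive, geometrically decaying errors. In Steps 2–4, $T$ denotes the reduced set, so that $z\le a/2$. This puts $z$ strictly inside the range of Proposition 1.

*Step 2: Limit orbits.* A *limit orbit* is a sequence indexed by $j\in\mathbb Z$ that arises as the termwise limit of $(w_{k_i+j},b_{k_i+j})$ for some $k_i\to\infty$. By Lemma 5, every sequence $k_i\to\infty$ has a subsequence that defines one. Limit orbits are exact, and termwise limits of their shifts are again limit orbits.

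For $0<z'<z$, the last term of (8) at the level $z'$ is eventually positive. The factor $(1-z'/b_k)^2$ stays below a constant less than $1$. Hence $\limsup F_k(z')\le1$. Letting $z'\uparrow z$, we see that every limit orbit satisfies
$$b_j\ge z,\qquad F_j(z)\le1\qquad(j\in\mathbb Z).$$

Next, no limit orbit has an index $j$ with $b_j=m_j>z$ and $F_j(z)<1$. Suppose otherwise, and choose $z'\in(z,2a/3]$ with $b_j>z'$ and $F_j(z')<1$. These inequalities also hold for the original orbit at $p=k_i+j$ for large $i$, and $|b_p-m_p|\to0$. Raise the errors $\varepsilon_k$ with $k\le p$ to at least $|b_p-m_p|$. Then $p$ is a Cauchy index, and Proposition 1 applies with $s\to0$ as $i\to\infty$. It gives $\liminf b_k>z$, a contradiction.

Call an index $j$ of a limit orbit *tight* if $b_j=m_j=z$. By (8), $F_j(z)=1$ holds if and only if $j-1$ is tight. We have proved:

$(*)$ *Every Cauchy index of a limit orbit is tight or directly follows a tight index.*

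*Step 3: Tight indices occur arbitrarily far in both directions.* By $(*)$, it suffices to prove this for Cauchy indices.

Suppose that a limit orbit has none on a half-line. Then $b_j$ is strictly decreasing there and has a limit $b'$ at the infinite end. Shifting toward that end gives a limit orbit with $b_j=m_j=b'$ for all $j$. So $b'=z$ by $(*)$. This is impossible for a left half-line, where $b'>z$.

On a right half-line, $b_j\downarrow z$. As the weights are bounded, those at points $t>2z$ are eventually zero. Only the weight $w_j:=w_j(2z)$ remains. Since $m_j=b_{j+1}$ decreases strictly to $z$, the sequence $w_j$ decreases strictly to $1$. But (3) now reads $w_{j+1}=w_j/w_{j-1}^2$, which is less than $1$. This is a contradiction.

*Step 4: Every limit orbit has period four.* Take a tight index and number it $-1$. Then $F_0(z)=1$. There are two cases.

Suppose that $w_0$ is supported at one point $t$. Then $w_0(t)=v:=t/z-1\ge1$ and $m_0=t-z$. Direct calculation gives the weights $v,\ v^{-1},\ v^{-3},\ v^{-1},\ v$ at the indices $0,\dots,4$, and
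$$(b_0,b_1,b_2,b_3)=(t-z,\,t-z,\,z,\,z).$$
Thus index $3$ is tight, $w_4=w_0$, and $P(t)=1$ for $b=t-z$ and $c=z$.

Suppose that the support of $w_0$ has at least two points. The same is then true of $w_{-1}$. Lemma 4(ii) with $k=1$, started at index $-1$, shows that $m_0>z$. So $0$ is a Cauchy index that is not tight. The same lemma, started at $0$, gives $m_1>z$.

Let $p\ge1$ be the next Cauchy index. As $p-1$ is not tight, $p$ is tight by $(*)$. Thus $m_{p-1}\le z$ and $m_p=z$. By Lemma 4(ii), the odd number among $p-1$ and $p$ must be $3$. Consequently, $p\in\{3,4\}$. With $b:=b_0=b_1$ and $c:=b_2$, we also have
$$t>c\quad\text{and}\quad P(t)=1\qquad\text{on the support of }w_0.\tag{14}$$

The equation $P(t)=1$ can be written as
$$\frac1c=\frac1t+\frac{zb^2}{t(t-z)(t-b)^2}.$$
For two distinct points $t$, the right sides are rational functions of $b$ with different poles. They agree for only finitely many $b$. Hence, in both cases, $(b,c)$ belongs to a finite set that depends only on $T$ and $z$.

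If $p=3$, then $b_3=z$, and (14) gives $w_4=w_0$.

If $p=4$, then $b_4=z$ and $w_5=\ell_3^2w_0$. Put $\pi_j:=w_j/(t/z-1)$. Whenever $F_j(z)=1$, we have $\sum\pi_j=1$ and therefore
$$m_j+z=\frac{\sum t^2\pi_j(t)}{\sum t\,\pi_j(t)}.$$
This applies to $j=0$ and $j=5$. By (14) and $b_3<c$, the function $\ell_3^2$ is strictly increasing on the support of $\pi_0$. Since $\pi_5=\ell_3^2\pi_0$, it follows that $m_5>m_0$. So a block of length five strictly increases the value of $b$.

Thus, after any tight index, the limit orbit consists of blocks of length four or five, each ending at a tight index. A block of length four restores the state and hence repeats forever. The number of blocks of length five before it is bounded by the size of the finite set above. By Step 3, we can start arbitrarily far to the left. Hence the whole limit orbit has period four, with the pattern $(b,b,c,z)$.

*Step 5: Conclusion.* By Step 4, the original orbit satisfies $b_{k+4}-b_k\to0$. Moreover, the vectors $(b_k,\dots,b_{k+3})$ are bounded and have finitely many accumulation points. So they converge along each residue class modulo four.

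For every $t$ in the original set $T$, we have $w_{k+4}(t)/w_k(t)\to P(t)^2$. The weights are bounded, so $|P(t)|\le1$.

In a limit orbit, $b=m_0$ is a weighted mean of $0$ and the support of $w_0$, with positive weight on $0$. Hence some point $t'>b$ of this support satisfies $P(t')=1$. As $P$ increases on $[b,\infty)$, we obtain $L>b$ and $P(L)=1$. □

## 5. Lower bounds and examples

### 5.1. The convergence factor

**Theorem 2.** *Consider setting (Q) or (E), with persistent eigenvalues $\lambda_1<\dots<\lambda_r$, where $r\ge2$. Let $\kappa:=\lambda_r/\lambda_1$.*

*(i) The reciprocal step sizes $\theta_k$ converge to a cycle $(\theta,\theta,\theta',\theta'')$ with $\lambda_r>\theta\ge\theta'\ge\theta''>\lambda_1$.*

*(ii) The limit $\rho:=\lim\|y^k\|^{1/k}$ exists, and $0<\rho<1-1/\kappa$. With $\chi(\lambda):=(1-\lambda/\theta)^2(1-\lambda/\theta')(1-\lambda/\theta'')$, we have*
$$\rho^4=\chi(\lambda_1)=\chi(\lambda_r)=\max_{1\le i\le r}|\chi(\lambda_i)|.$$

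*(iii) If five persistent eigenvalues have mutual distances at least $h(\lambda_r-\lambda_1)$ for some $h>0$, then*
$$\rho\ge1-\frac5{h^4(\kappa-1)}.$$

*(iv) If consecutive persistent eigenvalues differ by at most $h(\lambda_r-\lambda_1)$, where $h<1/16$, then*
$$\rho\ge1-\frac8{(1-16h)(\kappa-1)}.$$

**Proof:** Assertion (i) follows from Lemma 2 and Theorem 1.

We have $\|g^k\|=v_k\sqrt{N_k}$, where $N_k\ge1$ is bounded and $v_{k+1}=(1-\lambda_1/\theta_k)v_k$. Hence $\rho^4=\chi(\lambda_1)$. Since $\chi(\lambda)=\chi(\lambda_1)P(\lambda-\lambda_1)$, assertion (ii) follows from Theorem 1.

Moreover,
$$\rho^{-4}=\Big(1+\frac{\lambda_1}b\Big)^2\Big(1+\frac{\lambda_1}c\Big)\Big(1+\frac{\lambda_1}z\Big)\le\exp\big(\lambda_1|P'(0)|\big).$$
Thus $\rho\ge1-\lambda_1|P'(0)|/4$. Recall that $|P|\le1$ on $T\cup\{0\}$ and that $L=(\kappa-1)\lambda_1$.

In (iii), Lagrange interpolation at the five points gives $|P'(0)|\le20/(h^4L)$.

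For (iv), let $M:=\max_{[0,L]}|P|$. Markov's inequality [3] for polynomials of degree four states that $|P'|\le32M/L$ on $[0,L]$. Every point of this interval is within $hL/2$ of $T\cup\{0\}$. Hence $M\le1+16hM$, and so $|P'(0)|\le32/((1-16h)L)$. □

The bounds in (iii) and (iv) do not depend on the dimension or on the parameters of the algorithm. For small $h$ and large $\kappa$, assertion (iv) allows an asymptotic gain of a factor of only about four over the worst case $(\kappa-1)/(\kappa+1)$ of steepest descent.

### 5.2. Starting points

An eigenvalue that is present in the error disappears only if some $\theta_k$ equals it exactly. For quadratics, this is exceptional.

**Proposition 2.** *In setting (Q), let $H$ have at least two distinct eigenvalues, none of which equals $1/\eta_0$. Then, for almost every $y^0$, the iteration is infinite and all eigenvalues of $H$ are persistent.*

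**Proof:** Fix $k$ and a choice of $\theta_0\in\{\mu_0,1/\eta_0\}$ and of $\theta_j\in\{\mu_j,\mu_{j-1}\}$ for $1\le j<k$. Then $\mu_k$ is a rational function of $y^0$.

Restrict $y^0$ to two eigenspaces, and let $w_j$ be the ratio of the squared norms of the two gradient components. Then $w_1$ is $1/w_0$ or a fixed positive multiple of $w_0$. For $j\ge1$, $w_{j+1}$ is $1/w_j$ or $w_j/w_{j-1}^2$. By induction, $w_k$ is a positive constant times an odd power of $w_0$.

So $\mu_k$ is not constant, and it equals an eigenvalue only on a null set. There are only countably many choices to consider. □

For Spectral BAS, an arithmetic argument gives explicit instances. It applies regardless of the projections made in early iterations, and it includes the canonical starting vectors used in [4].

**Corollary 1.** *Let $n\ge7$ be a prime with $n\equiv3\pmod4$. Let $A$ be the adjacency matrix of the cycle on $n$ nodes, and let $B=I$. Let $\beta>0$ be arbitrary, and let $\eta_0$ and $\eta_{\min}<1/(8n)$ be rational. For every rational $x^0\in\Delta$, and for almost every $x^0\in\Delta$, Spectral BAS either stops exactly at $e/n$ or satisfies*
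$$\lim_{k\to\infty}\|x^k-e/n\|^{1/k}\ge1-\frac{8\pi^2+o(1)}{n^2},$$
*where $o(1)$ depends only on $n$. If such an $x^0\ne e/n$ is sufficiently close to $e/n$, the algorithm does not stop.*

**Proof:** The distinct eigenvalues of $H$ are $2-2\cos(2\pi j/n)$ for $1\le j\le(n-1)/2$. They lie in $[16/n^2,4)$, so the safeguard condition in (E) holds. They are also the roots of a polynomial $\Phi$ that is irreducible over $\mathbb Q$ and has odd degree $(n-1)/2$.

Let $x^0$ be rational, or let its first $n-1$ coordinates be algebraically independent. The latter holds almost everywhere on $\Delta$. In both cases, $\Phi$ remains irreducible over $K_0:=\mathbb Q(x^0_1,\dots,x_n^0)$.

Each step size $\delta_k$ is $1$ or a root of a nonzero polynomial of degree at most two whose coefficients are rational in the current data [4, Lemma 2]. Hence the coordinates of $x^k$ lie in an extension $K_k$ of $K_0$ whose degree is a power of two. Since $\deg\Phi$ is odd, $\Phi$ is irreducible over $K_k$.

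The minimal polynomial of the vector $x^k-e/n$ with respect to $H$ has coefficients in $K_k$ and divides $\Phi$. Unless $x^k=e/n$, it therefore equals $\Phi$. So, if the algorithm does not stop, all eigenvalues are persistent. Theorem 2(iv) applies with $h=O(1/n)$ and $\kappa=(1+o(1))n^2/\pi^2$.

Finally, let $x^0$ be close to $e/n$. Since $f$ decreases, all iterates stay close, and $y^{k+1}=(I-H/\theta_k)y^k$ holds from $k=0$ on. Reaching $y^{k+1}=0$ would make $y^k$ an eigenvector, which is impossible as $\deg\Phi\ge3$. □

### 5.3. A cycle with three different step sizes

With two persistent eigenvalues, the limit cycle has $\theta'=\theta''$. It then uses each step of a steepest descent zigzag twice, a pattern reminiscent of the method in [14]. By analogy with Akaike's theorem, one might expect all limit cycles to have this form. The following example shows that they do not.

Let
$$P(t):=(1-t/10)^2(1-t/2)(1-t).$$
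Since $P(7)>1>P(8)$ and $P(11)<1<P(12)$, there are $a\in(7,8)$ and $L\in(11,12)$ with $P(a)=P(L)=1$. On $T=\{a,L\}$, choose positive weights $\pi_0$ with
$$\sum\pi_0=1,\qquad\sum t^2\pi_0=11\sum t\,\pi_0.$$
Put $w_0:=(t-1)\pi_0$. Then $m_0=10$, and we take $b_0=10$. Using (6), we find successively:

- $\sum(t/2-1)w_1=\sum P\pi_0=1$, so $m_1=2$ and $b_1=10$.
- $\sum(t-1)w_2=\sum\pi_0/(t/2-1)^2<1$, so $m_2<1$ and $b_2=2$.
- $\sum(t-1)w_3=\sum P^2\pi_0=1$, so $m_3=b_3=1$.

Thus $w_4=w_0$, and the orbit repeats $(10,10,2,1)$. It is realized in setting (Q) by $H=\operatorname{diag}(\lambda_1,\lambda_1+a,\lambda_1+L)$, for any $\lambda_1>0$ and sufficiently large $\eta_0$. All three gradient components remain of comparable size. So the three different values in Theorem 2(i) cannot be reduced to two.

## 6. Conclusions

In settings (Q) and (E), an exact line search on $[0,1]$ forces the spectral step sizes into a cycle of period four whenever at least two eigenvalues persist. For well spread persistent eigenvalues, the convergence factor is $1-\Theta(1/\kappa)$. The convergence theorem of [4] therefore cannot be strengthened to a general accelerated or superlinear rate, even after excluding a null set of starting points or tuning $\beta$.

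The results are asymptotic and do not bound the length of the initial phase, in which the spectral steps may be very effective. We do not claim that the constant $8$ is optimal. For the EiCP, we have treated $B=I$ and convergence to the barycenter. At other solutions, the normalization onto the simplex can change the spectral quotient at leading order, and the limiting behavior of the step sizes there is not settled by this paper.
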